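# Global minimization with high probability by a nonmonotone Armijo-type line search with short randomized descent steps

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonmonotone line searches are often said to help in finding a global minimizer, but their standard theory gives only stationarity. We prove a sharp form of this claim for the rule of Amini, Ahookhosh and Nosratipour, whose reference value gives weight $\eta$ to the largest of the last $N+1$ function values and weight $1-\eta$ to the current one. We assume that the objective is $C^2$, has finitely many critical values on a bounded, connected, regular initial level set, and meets a curvature condition that two auxiliary variables always enforce. The steps are short, and the descent directions are bounded and suitably randomized. Let $\eta=\theta\log\log N/(2\log N)$, where $\theta>0$ avoids finitely many values. For large $N$, with probability at least $1-N^{-\gamma}$ for some $\gamma>0$, the method settles within $O(N)$ iterations in a well of logarithmic depth greater than $\theta$. Every such well is selected with probability bounded away from zero. Hence the probability of convergence to the global minimum tends to one exactly when $\theta$ exceeds the depth of every nonglobal minimizer. With short steps and uniformly random descent directions, the Armijo, max-type and Zhang–Hager rules have no such guarantee. The results are asymptotic and give no polynomial bound in the dimension.

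**Keywords** Unconstrained optimization · Armijo-type line search · Nonmonotone technique · Global minimization · Simulated annealing

## 1 Introduction

We study the problem

$$\min_{x\in\mathbf R^n} f(x), \tag{1}$$

where $f$ is of class $C^2$ and may have many local minimizers. We write $g=\nabla f$, $G=\nabla^2f$, $f_k=f(x_k)$, $g_k=g(x_k)$ and $f_*=\min f$. An Armijo-type method chooses a descent direction $d_k$ and sets $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha=\alpha_k$ satisfies

$$f(x_k+\alpha d_k)\le R_k+\delta\alpha g_k^Td_k \tag{2}$$

for a reference value $R_k$. The choice $R_k=f_k$ is the monotone rule of Armijo [5]. Grippo, Lampariello and Lucidi [11] replaced it by

$$M_k=\max\{f_j:\ \max(0,k-N)\le j\le k\}, \tag{3}$$

and Zhang and Hager [17] replaced it by a weighted average of past values. Amini, Ahookhosh and Nosratipour [3] (see also [1]) proposed

$$R_k=\eta M_k+(1-\eta)f_k,\qquad 0\le\eta\le1, \tag{4}$$

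and named the choice of the weight as a topic for further research.

One motivation in [3] is the belief that nonmonotonicity improves the chance of reaching a global minimizer. For nonconvex functions, the theorems in [3, 7, 10, 11, 17] do not say which local minimizer is reached. Grapiglia and Sachs [10] and Aminifard and Grapiglia [4] designed Metropolis-like line searches for this purpose, and supported their global behaviour by experiments.

The closest theory is that of simulated annealing. Hajek [12] showed on finite spaces that the deepest nonglobal well determines the admissible cooling schedules. Holley, Kusuoka and Stroock [13] treated diffusions, and Catoni [6] and Trouvé [16] obtained polynomially small failure probabilities on finite horizons. Rule (4) also resembles threshold accepting [2, 8], with tolerance $\eta(M_k-f_k)$. These results do not apply to (2)–(4), for three reasons:

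- Every step follows a descent direction, so the iterates can climb only by overshooting.
- The tolerance is produced by the trajectory. It can collapse while the iterate is in a wrong well.
- Quasi-Newton and similar directions depend on the past, and there is no reversibility or known invariant measure.

We show that (4) nevertheless anneals by itself, with parameters that stay fixed during the run. Assume (H1)–(H3) below and sufficiently short steps, and let

$$\eta=\frac{\theta\log\log N}{2\log N}. \tag{5}$$

Apart from finitely many values of $\theta$, the wells selected as $N\to\infty$ are exactly those of depth greater than $\theta$, in the sense of (6). The threshold does not depend on $\delta$, on the backtracking factor, or on the admissible direction generator. It suffices to use a random descent direction with a small fixed probability, and any gradient-related direction otherwise. To our knowledge, no global minimization theorem was previously available for (4) on multimodal functions.

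The notion of depth is adapted from [12], and the comparison of the rarity of an excursion with its duration follows Freidlin and Wentzell [9]. The new ingredients are matching bounds on the cost of climbing under (2) and an argument that controls the sliding maximum.

Section 2 states the algorithm and proves the selection theorem. Section 3 treats the three classical rules and the role of the assumptions. Section 4 concludes.

## 2 The algorithm: motivation and theory

We begin with an informal explanation. A direction within an angle of about $\sqrt\eta$ of the tangent plane to the level surface can overshoot and use almost the whole tolerance. This has probability about $\sqrt\eta$, and it multiplies $M_k-f_k$ by $1-\eta$. Climbing from level $u$ to level $v$ while $M_k=M$ should therefore have probability about $e^{-\beta\Lambda_M(u,v)}$, where

$$\beta=\frac1{2\eta}\log\frac1\eta,\qquad \Lambda_M(u,v)=\log\frac{M-u}{M-v}=\int_u^v\frac{dt}{M-t}.$$

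This cost depends on function values alone. Under (5) we have $N=e^{\beta(\theta+o(1))}$, so one memory window is long enough for the climbs with $\Lambda<\theta$.

**Algorithm 1: the method of [3] with constant weight and no stopping test**

**Input:** $x_0\in\mathbf R^n$, $\rho,\delta\in(0,1)$, $s>0$, $\eta\in[0,1]$, $N\ge0$. For $k=0,1,\dots$:

1. Generate $d_k$ with $g_k^Td_k\le0$.
2. Compute $R_k$ from (3) and (4).
3. Let $\alpha_k$ be the first of $s,s\rho,s\rho^2,\dots$ that satisfies (2). If there is none, which requires $g_k^Td_k=0$, let $\alpha_k=0$.
4. Set $x_{k+1}=x_k+\alpha_kd_k$.

Let $n\ge2$. Let $P_k$ denote probability conditional on the history just before $d_k$ is drawn, and put $S_k=\{d:\|d\|\le1,\ g_k^Td\le0\}$. Throughout this section we assume the following.

**(H1)** The set $\Omega=\{f\le f_0\}$ is bounded and connected. The function $f$ has finitely many critical values on $\Omega$, and $f_0$ is not one of them.

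**(H2)** For every $x\in\Omega$, each $(n-1)$-dimensional subspace orthogonal to $g(x)$ contains a vector $e$ with $e^TG(x)e>0$.

**(H3)** There are $c_0,c_1,c_2>0$, independent of $k$ and $N$, such that

- (a) $\|d_k\|\le c_2$;
- (b) $P_k(-g_k^Td_k<t\|g_k\|^2)\le c_1t$ for all $t>0$;
- (c) $P_k(d_k\in A)\ge c_0\operatorname{vol}(A)$ for all Borel sets $A\subset S_k$.

Condition (H2) holds if $G$ has at least two positive eigenvalues everywhere, and at a stationary point it is equivalent to that property. It always holds for $f(x)+\|y\|^2$ with $y\in\mathbf R^2$.

Condition (H3) holds if $d_k$ is uniform on $S_k$. It also holds if $d_k$ is uniform with a fixed positive probability, and otherwise satisfies the conditions $g_k^Td_k\le-c\|g_k\|^2$ and $\|d_k\|\le c'\|g_k\|$ of [3]. These other directions may depend on the whole past. Safeguarded Barzilai–Borwein, L-BFGS and truncated Newton directions are therefore allowed.

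We fix $s$ with $c_2s\le1$ and put $D=f_0-f_*$. Let $\Gamma$ and $L$ bound $\|g\|$ and $\|G\|$ within distance one of $\Omega$. Along the segment of one step, $f$ varies by at most $\Gamma c_2s$. Constants may depend on the fixed data, including $s$, but never on $N$, $k$ or the history. The terms $o(1)$ refer to $N\to\infty$ and are uniform in the same sense. A probability is *negligible* if it is eventually smaller than every power of $1/N$.

Call $[a,b]$, with $b\le f_0$, *regular* if it contains no critical value. We use the following standard fact, obtained from the flow of $g/\|g\|^2$ [15, §3].

**(R)** If $[a,b]$ is regular, then $\{f\le b\}$ has finitely many components. Each component $K$ is a compact manifold with boundary, and $K\cap\{f\le a\}$ is connected. The set $K\cap\{f\ge a\}$ is $C^1$-diffeomorphic to $\partial K\times[a,b]$, with second coordinate $f$.

For $f(z)<f_0$, let $K_v(z)$ be the component of $\{f\le v\}$ containing $z$. Let $H(z)$ be the supremum of those $v\in[f(z),f_0]$ for which $z$ minimizes $f$ on $K_v(z)$, with $H(z)=f(z)$ if there are none. The *depth* of $z$ is

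$$\Theta(z)=\log\frac{f_0-f(z)}{f_0-H(z)}\in[0,\infty]. \tag{6}$$

If $\Theta(z)>0$, then $z$ is a local minimizer, and (R) shows that $H(z)$ is a critical value or equals $f_0$. The *well* $W(z)$ is then the component of $\{f<H(z)\}$ containing $z$. All points of $W(z)$ with value $f(z)$ have the same depth as $z$.

Thus there are finitely many depths. By (R), the depth is infinite exactly at the global minimizers. We denote the largest finite depth by $\theta_*$.

The first lemma adapts the usual convergence argument [3, 11] to (H3).

**Lemma 1** *The sequence $\{M_k\}$ is nonincreasing, $x_k\in\Omega$, and $f_{k+1}\le f_k+\eta D$. For every $\zeta>0$ there is $c>0$ such that $\|g_k\|\ge\zeta$ implies*

$$f_{k+1}\le R_k-c\,\xi_k^2,\qquad \xi_k=-g_k^Td_k/\|g_k\|^2. \tag{7}$$

*If $\eta<1$, then almost surely $\{f_k\}$ converges and $g_k\to0$.*

*Proof* The first assertions follow from $f_{k+1}\le R_k\le M_k$. By Taylor's theorem, every trial with $\alpha\le2(1-\delta)|g_k^Td_k|/(Lc_2^2)$ is accepted. Since $|g_k^Td_k|\le\Gamma c_2$, it follows that $\alpha_k\ge c'|g_k^Td_k|$ for some $c'>0$. Then (2) gives (7).

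For $k\ge j$ we have $M_j-f_{k+1}\ge(1-\eta)(M_j-f_k)$. Hence

$$M_j-M_{j+N}\ge(1-\eta)^N(M_j-f_j),$$

so $M_k$, $f_k$ and $R_k$ have a common limit. If $g_k\ne0$, then (H3b) gives $\xi_k\ge1/(2c_1)$ with conditional probability at least $1/2$. On the event that $\|g_k\|\ge\zeta$ infinitely often, the conditional Borel–Cantelli lemma and (7) almost surely contradict $R_k-f_{k+1}\to0$. □

The next two lemmas show that, from the rim of a sublevel component, the method can descend to any part of it.

**Lemma 2** *(a) There are $\lambda>0$ and $r\in(0,1]$ with the following property. Each $x\in\Omega$ admits a unit vector $e\perp g(x)$ such that $u^TG(y)u\ge\lambda$ whenever $\|u\|=1$, $\|u-e\|\le r$ and $\|y-x\|\le r$.*

*(b) If $b\le f_0$ is not critical and $K$ is a component of $\{f\le b\}$, then $\partial K$ is connected.*

*Proof* (a) The pairs of a point and a subspace occurring in (H2) form a compact set. On it, the maximum of $e^TG(x)e$ over unit vectors of the subspace is continuous and positive. The claim follows from the uniform continuity of $G$.

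(b) Choose a smooth Morse function $\tilde f$ that is $C^2$-close to $f$ near $K$. If it is close enough, then $g^T\nabla\tilde f>0$ on $\partial K$, and $\nabla^2\tilde f$ has at least two positive eigenvalues at every critical point of $\tilde f$ in $K$.

A trajectory of $\dot x=\nabla\tilde f$ starting in $\operatorname{int}K$ either meets $\partial K$ transversally or converges to one of finitely many critical points. The starting points of the second kind form a relatively closed set $Z$, contained in finitely many stable manifolds of dimension at most $n-2$. A set of dimension at most $n-2$ does not disconnect a connected open subset of $\mathbf R^n$ [14, Chapter IV]. So $\operatorname{int}K\setminus Z$ is connected. The exit point maps it continuously onto $\partial K$. □

**Lemma 3** *Let $[a,b]$ be regular, let $K$ be a component of $\{f\le b\}$, and let $B$ be an open set meeting $K\cap\{f<a\}$. There are $p>0$ and $\ell\in\mathbf N$, independent of $\eta$ and $N$, such that, if $x_k\in K$ and $f_k\ge a$, then*

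$$P_k(x_i\in B\text{ for some }k\le i\le k+\ell)\ge p.$$

*Proof* By (H2), $f$ is not constant on any open subset of $\Omega$. So there is $z\in B\cap K$ with $f(z)<a$ and $g(z)\ne0$. Choose $a'\in(f(z),a)$ with $[a',b]$ regular.

At a nonstationary point $y\in\Omega$, tilt the vector of Lemma 2(a) slightly to get a unit vector $u$ with $g(y)^Tu>0$. Along $y+tu$, $0\le t\le r$, the function has positive derivative and gains at least $\lambda r^2/2$. Repeating this from $z$ gives a strictly ascending polygon that ends at a point $w\in K$ with $f(w)=a'$.

Let $x\in K$ with $f(x)\ge a$. By (R) and Lemma 2(b), there is a $C^1$ path from $x$ to $w$ on which $f$ decreases at a constant positive rate. Append the reversed polygon. The derivative of $f$ along the resulting path is bounded above by a negative number. Since $\delta<1$, a fine subdivision $x=y_0,\dots,y_\ell=z$ therefore satisfies

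$$\|y_{i+1}-y_i\|<s,\qquad f(y_{i+1})-f(y_i)<\delta\,g(y_i)^T(y_{i+1}-y_i)<0.$$

These inequalities persist when each $y_i$ varies in a small ball, and we take the last ball inside $B$.

Suppose that $x_j$ is in the $i$th ball and $y$ is in the next one. Then $(y-x_j)/s\in S_j$, and the first trial in this direction is accepted because $R_j\ge f_j$. By (H3c), the iterates follow the balls with probability bounded away from zero. Finitely many initial balls cover the compact set $K\cap\{f\ge a\}$, which completes the proof. □

For the rest of this section, $\theta>0$ is fixed, $\eta$ is given by (5), and $N$ is large. We now prove matching bounds on the cost of climbing.

**Lemma 4** *Let $\zeta>0$. Suppose that $M$ and $v$ are known at time $j$, with $M_j\le M\le f_0$ and $f_j<v<M$. For large $N$,*

$$P_j\big(\text{for some }k>j,\ f_k\ge v\text{ and }\|g_i\|\ge\zeta\text{ for all }j\le i<k\big)\le e^{-\beta\Lambda_M(f_j,v)}.$$

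*Proof* If $k\ge j$ and $\|g_k\|\ge\zeta$, then (7) gives

$$M-f_{k+1}\ge(1-\eta)(M-f_k)(1+c\,\xi_k^2/D).$$

Bernoulli's inequality, (H3b) and integration by parts give

$$\mathbb E_k(1+c\,\xi_k^2/D)^{-\beta}\le c_1\int_0^\infty\frac{dt}{1+\beta ct^2/D}=O(\beta^{-1/2}).$$

Also $(1-\eta)^{-\beta}=(1+o(1))\eta^{-1/2}$, and $\eta\beta\to\infty$. The product of these two bounds is thus less than one for large $N$. So $(M-f_k)^{-\beta}$, stopped when $\|g_k\|<\zeta$, is a nonnegative supermartingale. Its maximal inequality is the assertion. □

**Lemma 5** *For each $\nu>0$ there is $c>0$ such that, for large $N$, $M_k-f_k\ge\nu$ implies*

$$P_k(f_{k+1}\ge R_k-\nu\eta)\ge c\sqrt\eta.$$

*Proof* Put $\tau=R_k-f_k\in[\nu\eta,D\eta]$ and fix $\kappa\in(0,1-\rho)$. Take $e$ from Lemma 2(a) at $x_k$. The unit vectors $u$ with

$$\|u-e\|\le r,\qquad -\kappa\sqrt\eta\le g_k^Tu\le0$$

have surface measure at least $c'\sqrt\eta$ for some $c'>0$, because $e\perp g_k$ and $\|g_k\|\le\Gamma$. For such a vector, let

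$$\psi(t)=f(x_k+tu)-f_k-\delta t\,g_k^Tu.$$

Then $\psi(0)=0$, $-\kappa\sqrt\eta\le\psi'(0)\le0$, and $\lambda\le\psi''\le L$ on $[0,r]$. Hence $\psi(t_*)=\tau$ at a unique $t_*\in(0,r)$, and $t_*\le C\sqrt\eta$ with $C$ independent of $\kappa$. A trial of length $t\le r$ is accepted exactly when $t\le t_*$.

Let $t_0=\min(s,r)$ and consider $d=tu/s\in S_k$ with $t\in(\rho t_0,t_0]$. The map from $t$ to the accepted length is a bijection onto $(\rho t_*,t_*]$ that preserves the measure $dt/t$. So the accepted length lies in $[(1-\kappa)t_*,t_*]$ for a set of $t$ of $dt/t$-measure at least $\kappa$. In polar coordinates, the corresponding directions have volume at least $c''\sqrt\eta$ for some $c''>0$. For each of them,

$$f_{k+1}-f_k\ge\tau-\kappa Lt_*^2-\kappa\sqrt\eta\,t_*\ge\tau-\nu\eta,$$

provided $\kappa$ was chosen small enough. Now apply (H3c). □

**Corollary 1** *In the setting of Lemma 3, let $\Gamma c_2s\le b-a$ and $\omega>0$. There is an integer $J=O(1/\eta)$ with the following property. Suppose that $x_k\in K$, and that $f_i\ge M\ge a+\omega$ for some $i\in[k+J-N,k]$. Then*

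$$P_k(B\text{ is visited during }[k,k+J])\ge e^{-\beta(\Lambda+o(1))},\qquad \Lambda=\Lambda_M(\min(f_k,a),a).$$

*Proof* The hypothesis gives $M_j\ge M$ for $k\le j\le k+J$. Fix $\kappa\in(0,1/2]$ and use Lemma 5 with $\nu=\kappa\omega$. While $f_j<a$, each step has conditional probability at least $c\sqrt\eta$ of satisfying

$$M-f_{j+1}\le\big(1-(1-\kappa)\eta\big)(M-f_j).$$

Such a step stays in $K$, since $f\le a+\Gamma c_2s\le b$ on its segment. At most $1+\Lambda/((1-\kappa)\eta)$ consecutive steps of this kind reach level $a$, and then Lemma 3 applies. Since $\Lambda\le\log(D/\omega)$, the total time is $O(1/\eta)$ independently of $\kappa$. The probability is at least

$$p\,(c\sqrt\eta)^{1+\Lambda/((1-\kappa)\eta)}=e^{-\beta(\Lambda/(1-\kappa)+o(1))},$$

and $\kappa$ is arbitrary. □

The next lemma is the central step. A deep well may contain many shallower ones, which the iterates keep visiting. We must show that $M_k$ is unlikely to fall substantially during such a visit.

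**Lemma 6** *Let $\Theta(z)>\theta$ and $m=f(z)$. There are an open set $B\ni z$ and numbers $r_0,\gamma>0$, depending only on $f,x_0,\theta,z$, with the following property.*

*Let $c_2s\le r_0$ and $\chi>0$. There is $C$ such that, for large $N$ and any stopping time $t_0$ with $x_{t_0}\in B$, the following hold with conditional probability at least $1-N^{-\gamma}$: $f_k\to m$, all limit points lie in $W(z)$, and $f_k\le m+\chi$ for all $k\ge t_0+CN$.*

*Only finitely many triples $(B,r_0,\gamma)$ occur as $z$ varies.*

*Proof* Let $q$ be the number of critical values. Let $\mu$ be the least distance between distinct numbers among the critical values and $f_0$. Choose $h\in(H(z)-\mu/4,H(z))$ with $\Lambda_{f_0}(m,h)>\theta$, and put $V=K_h(z)\subset W(z)$. Then $h$ is not critical, $h>m+3\mu/4$, and $\min_Vf=m$.

Set $\Delta=\min\{\theta,\mu/(2D)\}$. Choose $\epsilon\in(0,\Delta/5]$ such that $\bar\theta=\theta+2\epsilon<\Lambda_{f_0}(m,h)$, and put

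$$\omega=\tfrac14\mu e^{-\bar\theta},\qquad \bar v=f_0-e^{-\bar\theta}(f_0-m)<h.$$

Choose $\sigma>0$ such that

$$(q+2)\sigma\le\epsilon\omega/2,\qquad \bar v+2\sigma<h,$$

and no grid level $a_i=m+i\sigma$, $i\ge1$, is critical. Take $\varsigma\in(0,\sigma)$ such that no interval $[a_i,a_i+\varsigma]$ contains a critical value. Finally, put

$$B=V\cap\{f<a_1\},\qquad r_0=\min(1,\varsigma/\Gamma),\qquad \gamma=\epsilon/(2\theta).$$

All the numbers can be chosen as functions of $(m,H(z))$, which takes finitely many values. By (R), there are then finitely many sets $V$. This proves the last assertion.

An *excursion* starts at each time $j$ with $x_j\in B$ and $M_j>m+\mu/2$. It ends at the next visit to $B$. For $0\le y\le\bar\theta$, let

$$v_j(y)=M_j-e^{-y}(M_j-m),$$

so that $\Lambda_{M_j}(m,v_j(y))=y$. Then

$$v_j(y)\le\min\{\bar v,\ M_j-2\omega\},\qquad \Lambda_{M_j}(m,m+\mu/2)\ge\Delta. \tag{8}$$

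While the values of an excursion stay below a level $v$, the polygon through its iterates stays in $\{f\le v+\varsigma\}$, and hence in $K_{v+\varsigma}(x_j)$.

*Step 1: high excursions are rare.* We claim that

$$P_j(\text{the excursion reaches a value}\ge v_j(y))\le e^{-\beta(y-\epsilon)}. \tag{9}$$

Consider a regular band $[a,a+\sigma]\subset[m,v_j(y)]$, where $a$ is a grid level. Condition on the history up to the first time at which the excursion reaches $a$. Call a time $k$ of the excursion *active* if $f_k\ge a$ and level $a+\sigma$ has not yet been reached.

At an active time, Lemma 3 applies to $[a,a+\sigma+\varsigma]$ and the component containing $x_j$. The excursion therefore ends within $\ell$ steps with probability at least $p$. So the expected number of active times is at most $(\ell+1)/p$.

To reach $a+\sigma$, the excursion must have an active time with $f_k\le a+\eta D$ after which its values stay in the band until they leave it at the top. The gradient is bounded away from zero on the band. By Lemma 4, the conditional probability of crossing the band is at most

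$$\frac{\ell+1}{p}\,e^{-\beta\Lambda_{M_j}(a+\eta D,\,a+\sigma)}=e^{-\beta(\Lambda_{M_j}(a,a+\sigma)-o(1))}.$$

Only finitely many bands and components occur, so this estimate is uniform. The regular bands cover $[m,v_j(y)]$ except for a set of length at most $(q+2)\sigma$. By (8), that set contributes at most $\epsilon/2$ to the integral $\Lambda_{M_j}(m,v_j(y))=y$. Multiplying the conditional bounds proves (9).

*Step 2: excursions end quickly if the maximum does not fall.* Each component of $\{f\le m+\mu/2\}$ inside $V$ has minimum value $m$, because its minimum is a critical value. By Lemma 3, from any point of $V$ with value at most $m+\mu/2$, the set $B$ is visited within a bounded time with probability bounded away from zero. Therefore:

**(A)** The probability that an excursion lasts $N/2$ steps without exceeding $m+\mu/2$ is negligible.

Call a time $j$ *$T$-safe* if $f_i\ge M_j-\sigma$ for some $i\in[j+T-N,j]$. This property is known at time $j$. For $y\in[\Delta,\bar\theta]$, put

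$$T(y)=\lceil e^{\beta(y-\Delta+2\epsilon)}\rceil.$$

Since $y-\Delta+2\epsilon\le\theta-\epsilon$, we have $T(y)\le N/2$ for large $N$. We claim:

**(B)** If $j$ is $T(y)$-safe, the probability that its excursion lasts $T(y)$ steps without ending or reaching $v_j(y)$ is negligible.

Let $a$ be the first grid level with $a\ge v_j(y)$, and let $K=K_{a+\varsigma}(x_j)\subset V$. Consider a time $k$, with $k+J\le j+T(y)$, at which the excursion has neither ended nor reached $v_j(y)$. Then $x_k\in K$.

If $f_k\le m+\mu/2$, we use the observation preceding (A). Otherwise we apply Corollary 1 with $M=M_j-\sigma\ge a+\omega$. By (8), its exponent satisfies

$$\Lambda\le\log\frac{M_j-m-\mu/2}{M_j-v_j(y)-2\sigma}\le y-\Delta+\epsilon/2.$$

In either case, the excursion ends within $J$ steps with probability at least $e^{-\beta(y-\Delta+\epsilon)}$. There are $\lfloor(T(y)-1)/J\rfloor$ successive attempts, and $J=e^{o(\beta)}$. The probability in (B) is thus at most $\exp(-e^{\beta\epsilon/2})$.

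*Step 3: few times are unsafe.* Let $T\le N/2$, and suppose that neither $j$ nor $j'$ is $T$-safe, where $T\le j'-j\le N/2$. Let $i$ attain the maximum defining $M_{j'}$. Since $j'$ is unsafe,

$$j+T-N\le j'-N\le i<j'+T-N\le j.$$

Since $j$ is unsafe, it follows that $M_{j'}=f_i<M_j-\sigma$. The total decrease of $M_k$ is at most $D$. So, on every trajectory, a time interval of length $N/2$ contains at most $(1+D/\sigma)T$ times that are not $T$-safe.

*Step 4: capture.* Put $I=[t_0,\ t_0+2\lceil D/\omega\rceil N]$, and choose $\Delta=y_0<y_1<\dots<y_l=\bar\theta$ with gaps at most $\epsilon$. We exclude three events concerning the excursions that start in $I$.

1. Some excursion reaches $v_j(\bar\theta)$. By (9), this has probability at most $O(N)e^{-\beta(\theta+\epsilon)}=e^{-\beta(\epsilon-o(1))}$.
2. For some $i\ge1$, an excursion starts at a time that is not $T(y_i)$-safe and reaches $v_j(y_{i-1})$. By Step 3 and (9), this has probability at most
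$$\sum_{i=1}^l O(T(y_i))\,e^{-\beta(y_{i-1}-\epsilon)}=O(e^{-\beta(\Delta-4\epsilon)})=O(e^{-\beta\epsilon}).$$
3. One of the events in (A), or in (B) with $y\in\{y_1,\dots,y_l\}$, occurs. This has negligible probability.

Suppose that none of these occurs. For a given excursion, let $i$ be the least index such that it never reaches $v_j(y_i)$. If $i=0$, then (8) and (A) apply. If $i\ge1$, its starting time is $T(y_i)$-safe and (B) applies. Thus every excursion starting in $I$ lasts less than $N$ steps, and by (8) it stays below $M_j-2\omega$.

If $M_k>m+\mu/2$ at every visit to $B$ during $I$, then consecutive excursions cover $I$. Whenever $[t,t+2N]\subset I$, each time in $[t+N,t+2N]$ belongs to an excursion that started at or after $t$. Hence $M_{t+2N}\le M_t-2\omega$. Over all of $I$, the decrease would exceed $D$, which is impossible.

So $x_k\in B$ and $M_k\le m+\mu/2$ at some time in $I$. From then on, the iterates remain in $V\cap\{f\le m+\mu/2\}$, where the only critical value is $m$. By Lemma 1, almost surely $f_k\to m$, and all limit points lie in $V$.

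*Step 5: accuracy.* Let $t$ be a stopping time at or after capture with $M_t>m+\chi$, and put $v=M_t-e^{-2\theta}\chi/2$. By Lemma 3, a value below $m+\chi/4$ occurs during $[t,t+N]$, except with negligible probability.

Any later passage to $v$ begins at a value in $[m+\chi/4,m+\chi/2]$ and stays in the regular interval $[m+\chi/4,m+\mu/2]$. By Lemma 4 with $M=M_t$, each starting time contributes probability at most $e^{-2\theta\beta}$. Hence $M_{t+2N}\le v$, except with probability $N^{-1+o(1)}$. A bounded number of repetitions gives $M_k\le m+\chi$.

All the excluded probabilities together are at most $N^{-\gamma}$ for large $N$. □

We can now determine which minimizers the algorithm selects.

**Theorem 1** *Suppose that (H1)–(H3) hold and that $\theta>0$ is not one of the finitely many depths. There are $r_0,\gamma>0$, depending only on $f$, $x_0$ and $\theta$, such that Algorithm 1, with any fixed $s\le r_0/c_2$ and the weight (5), has the following properties.*

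*(i) For every $\chi>0$ there is $C$ such that, for all large $N$, the following hold with probability at least $1-N^{-\gamma}$. Every limit point of $\{x_k\}$ is a local minimizer of depth greater than $\theta$, and*

$$f_k\le\lim_{j\to\infty}f_j+\chi\qquad\text{for all }k\ge CN.$$

*(ii) For every $z$ with $\Theta(z)>\theta$,*

$$\liminf_{N\to\infty}P\big(f_k\to f(z)\text{ and all limit points lie in }W(z)\big)>0.$$

*Proof* Let $\mathcal B$ be the union of the finitely many sets $B$ of Lemma 6. We first show that $\mathcal B$ is visited by time $N$, except with negligible probability.

Choose $0<\theta'<\theta''<\theta$ such that no depth lies in $[\theta',\theta]$, and put $\bar a=f_0-\mu/2$. Choose a finite set $\mathcal A\subset(f_*,\bar a]$ of noncritical levels that contains $\bar a$. We take it dense enough that every $u\in[f_*,\bar a)$ admits $a\in\mathcal A$, $a>u$, with

$$\Lambda_{f_0}(u,a)\le\theta'',\qquad\text{and either }a=\bar a\text{ or }\Lambda_{f_0}(u,a)\ge\theta'. \tag{10}$$

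Take $\varsigma'>0$ such that $[a,a+\varsigma']$ is regular for all $a\in\mathcal A$. Let $r_0$ be the minimum of $\varsigma'/\Gamma$ and the radii from Lemma 6.

Let $k\le N-J$. If $f_k\ge\bar a$, then Lemma 3 with $K=\Omega$ gives a visit to $\mathcal B$ within a bounded time with probability bounded away from zero.

If $f_k<\bar a$, choose $a$ from (10) with $u=f_k$, and let $z$ minimize $f$ on $K=K_{a+\varsigma'}(x_k)$. If $a=\bar a$, then $z$ is a global minimizer by (R). Otherwise $H(z)\ge a$ and $f(z)\le f_k$, so $\Theta(z)\ge\theta'$ and hence $\Theta(z)>\theta$. In both cases $z\in\mathcal B$. Corollary 1, with $M=f_0$ and $i=0$, gives a visit to $\mathcal B$ within $J$ steps with probability at least $e^{-\beta(\theta''+o(1))}$.

There are $\lfloor N/J\rfloor=e^{\beta(\theta+o(1))}$ successive attempts before time $N$. The probability that all of them fail is negligible. Applying Lemma 6 at the first visit to $\mathcal B$, and decreasing $\gamma$, proves (i).

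For (ii), apply Lemma 3 at $k=0$ with $K=\Omega$, the interval $[\bar a,f_0]$, and the set $B$ belonging to $z$. This set is visited with probability at least some $p>0$ independent of $N$. Lemma 6 then gives the claim. □

**Corollary 2** *Under the hypotheses of Theorem 1, the following hold.*

- *If $\theta>\theta_*$, then for large $N$, with probability at least $1-N^{-\gamma}$, all limit points are global minimizers and $f_k\le f_*+\chi$ for $k\ge CN$.*
- *If $\theta<\theta_*$, then $\limsup_{N\to\infty}P(f_k\to f_*)<1$.*

*If $f$ satisfies only (H1), the same conclusions hold, with the same $\theta_*$, when the algorithm is applied to $f(x)+\|y\|^2$, $y\in\mathbf R^2$, from $(x_0,0)$, with directions satisfying (H3).*

*Proof* The two statements follow from parts (i) and (ii). The extended function satisfies (H1) and (H2). Its local minimizers and sublevel components correspond to those of $f$, so the depths are unchanged. □

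If $v_{\max}$ is the largest critical value on $\Omega$, then $\theta_*\le\Lambda_{f_0}(f_*,v_{\max})$. In particular, $\theta=1$ is sufficient whenever $v_{\max}\le(f_0+f_*)/2$, whatever the scale of $f$.

## 3 Comparison with the classical rules

The experiments in [3] compare (4) with the Armijo, max-type and Zhang–Hager rules. We compare their limits instead. In Sections 3.1 and 3.2, $d_k$ is uniform on $S_k$, and a run *succeeds* if its values converge to the global minimum.

### 3.1 The Armijo and max-type rules

The following result includes the max-type rule ($\eta=1$) and the Armijo rule ($N=0$). It shows that they can ignore which well is deepest.

**Theorem 2** *Let $f$ satisfy (H1) and (H2). Let $h<f_0$ be noncritical, and let $\{f\le h\}$ have components $K_1,\dots,K_l$ with $l\ge2$. There are a constant $C$ and functions $f^{(1)},\dots,f^{(l)}$, which satisfy (H1) and (H2) and equal $f$ on $\{f\ge h\}$, with the following property. For all small $s$, all $N\ge0$ and all $\eta\in[Cs^2,1]$, the success probabilities of Algorithm 1 with uniform directions on these functions have sum at most one.*

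*Proof* Let $m=\max_i\min_{K_i}f$ and choose $u\in(m,h)$. Take a smooth function $\phi$ with $\phi'>0$, $\phi(t)=t$ for $t\ge u$, and $\phi(m)<f_*$. Put $f^{(i)}=\phi\circ f$ on $K_i$ and $f^{(i)}=f$ elsewhere.

All global minimizers of $f^{(i)}$ lie in $K_i$. Condition (H1) is preserved. So is (H2), because $\phi'G+\phi''gg^T$ agrees with $\phi'G$ on subspaces orthogonal to $g$. All these functions have the same descent directions.

Let $\Gamma$ and $L$ be common bounds, and put $C=L/(h-u)$. Take $s$ smaller than the distances between the $K_i$, with $\Gamma s\le(h-u)/2$. Couple the runs by using the same directions, and let $T$ be the first time with $M_k\le h$.

The runs coincide up to $T$, by induction. Before $T$, they have the same value $M_k>h$. If $f(x_k)\ge(u+h)/2$, all their line search tests coincide. Otherwise every run has tolerance at least $\eta(h-u)/2\ge Ls^2/2$, so every run accepts its first trial.

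After $T$, no run can change component. Success on $f^{(i)}$ therefore requires $T<\infty$ and $x_T\in K_i$. These events are disjoint. □

In contrast, for large $\theta$ and small fixed $s$, Corollary 2 shows that the choice (5) makes all $l$ success probabilities tend to one.

### 3.2 The Zhang–Hager rule

Here $R_0=f_0$, $Q_0=1$, and

$$Q_{k+1}=w_kQ_k+1,\qquad R_{k+1}=\frac{w_kQ_kR_k+f_{k+1}}{Q_{k+1}},\qquad w_k\in[0,1].$$

The sequence $\{R_k\}$ is nonincreasing, and $f_k\le R_k\le(f_0+\dots+f_k)/(k+1)$ by [17, Lemma 1.1].

**Theorem 3** *Suppose that (H1) holds and that the flow $\dot x=-g(x)$ from $x_0$ converges to a nonglobal minimizer $z$ with $\Theta(z)>0$. With uniform directions, the success probability of the Zhang–Hager rule tends to zero as $s\to0$, uniformly in the weights.*

*Proof* Fix $v\in(f(z),H(z))$. A compact arc of the flow, free of stationary points, joins $x_0$ to the interior of $K_v(z)$. Near this arc, the first trial is accepted unless $|g_k^Td_k|=O(s)$, which has probability $O(s)$. The mean of $d_k$ is $-c_ng_k/\|g_k\|$ with $c_n>0$. Thus each step is the sum of $-sc_ng_k/\|g_k\|$, a martingale difference of size $O(s)$, and an error $O(s^2)$.

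By the inequalities of Doob and Gronwall, with probability tending to one the iterates follow the arc and lie in $K_v(z)$ at a time $k_0=O(1/s)$. This estimate does not involve the weights.

A step along a descent direction raises $f$ by at most $Ls^2/2$. Hence $f_k\le v+O(\sqrt s)$ for $k_0\le k\le k_1=\lceil s^{-3/2}\rceil$. The bound by the arithmetic mean gives $R_{k_1}\le v+O(\sqrt s)$, and all later values obey this bound. For small $s$, the iterates therefore never leave $W(z)$. □

### 3.3 The role of the assumptions

Condition (H2) cannot simply be omitted. Let $f$ be a smooth radial function satisfying (H1), with its only global minimizer at the origin and with negative radial derivative for $1\le\|x\|\le2$. Let $\|x_0\|>2$ and $c_2s<1$. On this annulus, $g_k^Td_k\le0$ implies $x_k^Td_k\ge0$, so $\|x_{k+1}\|\ge\|x_k\|$. The iterates never enter the open unit ball, whatever the acceptance rule.

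Nearly tangential directions are also needed. If $g_k^Td_k\le-c\|g_k\|^2$ always holds with fixed $c>0$, then (7) shows that, for small $\eta$, every step from a given regular band decreases $f$. Since increases are at most $\eta D$, that band is never crossed upwards.

## 4 Concluding remarks

Under (H1)–(H3) and with short steps, the convex combination (4) with the weight (5) produces its own cooling. The current value biases the iterates towards deep wells, while the maximum keeps a return path open long enough for them to leave shallow ones. Outside finitely many values of $\theta$, this determines exactly which wells are selected as $N\to\infty$.

The guarantee is asymptotic. The required memory depends on $f$, $n$ and $s$ and may be very large, and we have not tested the method numerically. The comparisons in Section 3 concern the limit of a run rather than the best point visited. The critical case $\theta=\theta_*$, the optimal exponent $\gamma$, and useful bounds in high dimension remain open.
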